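# Palindromic Filters Identify DNA Sources up to Reverse Complement

Claude

*Autonomous unpublished manuscript*

## Abstract

A convolutional network for DNA can be made equivariant to *reverse complementation* (RC) by giving each channel an irreducible type. In the first layer, channels of the invariant type have filters that are RC palindromes, and such filters confuse exponentially many windows. Here we determine how much of this loss remains after average pooling. With $k$-mer inputs, $k\geq 2$, nothing is lost: one layer of palindromic filters distinguishes any two ergodic sources, and in particular any two circular genomes, up to RC. With nucleotide inputs, the only exceptions are interleavings of two independent streams. We also classify all ambiguities for real-valued periodic signals. As a consequence, projected multi-reference alignment of odd length $N\geq3$ identifies every signal if and only if $N$ is a prime power. Finally, we show that Markov sources of order $m$ are determined up to finitely many choices exactly from filter width $2m+3$ on, and we study mixtures of sources.

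## 1 Introduction

Building a symmetry into a neural network restricts its filters, and the restriction depends on how the symmetry acts on the hidden channels [7]. The simplest choice is to leave every channel invariant, which forces each filter to be symmetric itself [6, 8]. Such layers need no pairing of channels and accept any activation function. However, they appear to discard much of the input.

For DNA, the relevant symmetries are translation and reverse complementation (RC). The RC parameter sharing (RCPS) layers of Shrikumar et al. [16] use arbitrary filters, each paired with its RC. Mallet and Vert [10] described all equivariant linear layers. They introduced networks with $a$ invariant channels and $b$ sign-changing channels, and varied $a/(a+b)$ from $0$ to $1$ in their experiments. At the endpoint $b=0$, each first-layer filter is its own RC. It sees the sequence folded on itself like a hairpin, without knowing which arm each nucleotide comes from. Since a classical model for DNA consists of one convolution, a global pooling and a small classifier [2], we ask: *which sequences can one average-pooled layer of palindromic filters tell apart?*

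For unrestricted filters, the Cramér–Wold theorem shows that the response histograms determine the law of the input, as observed for textures by Zhu et al. [18]. This argument fails for a proper subspace of filters. Pacini et al. [11] give a general description of the inputs confused by an equivariant network over a finite group, and [12, 13] relate separation to approximation. These results do not say which sequences are confused in our case, and do not treat stationary sources. The closest work concerns *projected multi-reference alignment*, where a circular signal is randomly shifted and its mirror entries are added [3, 4, 17]. There, as in the related dihedral model [9], the results concern the recovery of generic signals from moments of low order. They do not cover all signals, and one-hot sequences are not generic.

In this paper, we answer the question for every ergodic source, with no genericity or mixing assumption. We first find a complete invariant for bounded signals of any type, using the fact that the two arms of a long hairpin decouple on average. We then invert this invariant for DNA and for real-valued periodic signals. The inversion uses unique factorization of generating polynomials, an idea we borrow from work on homometric sets and string reconstruction [1, 14]. Finally, we examine what happens for filters of bounded width and for non-ergodic sources.

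## 2 Methods

### 2.1 Group action and sources

Following [10], let $\rho$ be a representation of $\mathbb Z_2=\{1,-1\}$ on $\mathbb R^D$. Translation and RC act on signals $f:\mathbb Z\to\mathbb R^D$ by
$$Tf(x)=f(x+1),\qquad Rf(x)=\rho(-1)f(-x),$$
so that $R^2=I$ and $RT=T^{-1}R$.

In the *nucleotide encoding* of DNA, $f(x)$ is the one-hot vector of the letter at $x$, and $\rho(-1)$ exchanges A/T and C/G. In the *$k$-mer encoding*, $f(x)$ is the one-hot vector of the $k$-mer starting at $x$, and $\rho(-1)$ sends each $k$-mer to its RC. In that case $R$ is the RC of the underlying sequence, up to a translation. We identify letters with their one-hot vectors.

A *source* is a $T$-invariant probability law $\mu$ on signals with values in a fixed compact set. We write $T\mu$, $R\mu$, and so on, for image laws. A periodic signal, such as a circular genome, defines an ergodic source: the uniform law on its translates.

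Every ergodic source can be written as
$$\mu=\tfrac12(\mu_0+\mu_1),\qquad \mu_1=T\mu_0,$$
where $\mu_0$ and $\mu_1$ are invariant and ergodic under $T^2$. These two *phases* are unique up to order. We call $\mu$ *single-phase* if they coincide. Examples include irreducible aperiodic Markov chains and circular genomes of odd length.

### 2.2 Palindromic filters and folds

By [10, Theorem 2], the kernel $\kappa:\mathbb Z\to\mathbb R^{1\times D}$ of an invariant channel satisfies $\kappa(-x)=\kappa(x)\rho(-1)$. If it vanishes outside $[-r,r]$, we call it a *palindromic filter of width $2r+1$*. Write $\langle\kappa,f\rangle=\sum_x\kappa(x)f(x)$. With a bias $\tau\in\mathbb R$, the pooled output of the channel is
$$\int \mathrm{ReLU}\big(\langle\kappa,f\rangle+\tau\big)\,d\mu(f).\tag{1}$$
For a circular genome, this is exactly global average pooling. For any ergodic source, it is the almost sure limit of average pooling along one long sequence.

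**Definition 1.** *Two sources are* indistinguishable at width $L$ *if (1) takes the same value on both, for all palindromic filters of width $L$ and all biases. They are* indistinguishable *if this holds at every width.*

Define the *fold* of a signal by
$$\Phi f=f+Rf.$$
A palindromic filter satisfies $\langle\kappa,f\rangle=\frac12\langle\kappa,\Phi f\rangle$. Conversely, any kernel $\ell$ satisfies $\langle\ell,\Phi f\rangle=\langle\kappa,f\rangle$ for the palindromic filter $\kappa(x)=\ell(x)+\ell(-x)\rho(-1)$. Differentiating (1) twice in $\tau$, in the sense of distributions, recovers the law of $\langle\kappa,f\rangle$.

By the Cramér–Wold theorem, two sources are therefore indistinguishable at width $2r+1$ if and only if they give the same law to $\Phi f$ on $[-r,r]$. They are indistinguishable if and only if $\Phi\mu=\Phi\nu$.

For nucleotides, $\Phi f(x)$ is the unordered pair formed by the letter at $x$ and the complement of the letter at $-x$. For example, the windows ACACC and AGAGC both give $\{\mathtt A,\mathtt T\}$, $\{\mathtt C,\mathtt G\}$, $\{\mathtt C,\mathtt T\}$ at $x=0,1,2$. There are $2\cdot16^r$ windows of width $2r+1$ up to RC, but only $2\cdot10^r$ folds. Pooling further discards the order in which the folds occur.

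### 2.3 A complete invariant for ergodic sources

For a law $\lambda$ on signals, let $Q(\lambda)$ be the law of $f+Rf'$, where $f$ and $f'$ are *independent* samples from $\lambda$. The fold instead uses the same sample twice. Our first result says that the two constructions carry the same information.

**Theorem 1.** *For any representation $\rho$, two ergodic sources $\mu$ and $\nu$ are indistinguishable if and only if the phases of $\nu$ can be numbered so that*
$$Q(\mu_0)=Q(\nu_0).\tag{2}$$

Cumulants add under independent sums. Thus, among single-phase sources, palindromic filters see exactly the RC-symmetrized cumulants. By comparison, an RCPS layer with an invariant linear readout sees $\mu+R\mu$, that is, the RC-symmetrized moments.

### 2.4 DNA sources

For one-hot signals we can solve (2) completely. We write $\alpha\otimes\beta$ for the law under which the letters at even positions have law $\alpha$ and, independently, those at odd positions have law $\beta$. Since $R$ preserves parity, it acts on each factor separately.

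**Theorem 2.** *Let $\mu$ and $\nu$ be ergodic DNA sources.*

1. *With the $k$-mer encoding, for any $k\geq2$, they are indistinguishable if and only if $\nu\in\{\mu,R\mu\}$.*
2. *With the nucleotide encoding, they are indistinguishable if and only if one of the following holds:*
   - *$\nu\in\{\mu,R\mu\}$;*
   - *$\mu_0=\alpha\otimes\beta$, and one phase of $\nu$ is $\alpha\otimes R\beta$ or $R\alpha\otimes\beta$.*

   *If both sources are single-phase, the second case implies $\nu=\mu$.*

For a circular genome, the even and odd letters are independent under $\mu_0$ exactly when these two subsequences have coprime minimal periods. For instance, interleaving repeats of AC with repeats of AAG, or with repeats of its RC, gives
$$\mathtt{AACAAGCAAACG}\qquad\text{and}\qquad\mathtt{ACCTATCCATCT}.$$
These circular sequences are not related by rotation or RC, yet they are indistinguishable with the nucleotide encoding. Theorem 2 says that all ambiguities between circular genomes are of this kind, and that 2-mers remove them.

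Theorem 2 also gives an approximation result. Take $k\geq2$ and a weakly compact set of ergodic sources. By the Stone–Weierstrass theorem, any continuous RC-invariant function on this set is a uniform limit of polynomials in the outputs (1). It can therefore be approximated by one palindromic layer, average pooling and a multilayer perceptron.

The two irreducible channel types thus behave very differently. Invariant channels alone identify the source, whereas a sign-changing channel with an odd activation has pooled output zero on every source with $R\mu=\mu$.

### 2.5 Real-valued periodic signals

Learned embeddings and hidden features are not one-hot, so independent components can occupy the same positions. For periodic signals, the ambiguities can still be listed.

**Theorem 3.** *For any representation $\rho$, two $N$-periodic signals $f$ and $g$ are indistinguishable if and only if*
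$$f=f_1+f_2,\qquad g=T^u(f_1+Rf_2+h),\tag{3}$$
*where $u\in\mathbb Z$, each $f_i$ has a period $N_i$ dividing $N$, $\gcd(N_1,N_2)\leq2$, and $h$ is 2-periodic with $\rho(-1)h=-h$.*

*In particular, let $\rho$ be trivial and $N\geq2$. Palindromic filters distinguish all $N$-periodic signals up to translation and reversal if and only if $N$ is a prime power or twice a prime power.*

In projected multi-reference alignment of odd length $N\geq3$ [3, 4], one observes $f(c+x)+f(c-x)$ for $1\leq x\leq(N-1)/2$. The shift $c$ is uniform, and Gaussian noise of known variance is added. The law of this observation is equivalent to the law of the fold. Indeed, the noise can be deconvolved, the mean gives the sum of $f$ over a period, and this sum restores the missing entry $f(c)$.

Theorem 3 therefore lists all non-identifiable signals of this model. The first odd length at which they exist is $15$. A single nonzero Fourier coefficient at a frequency coprime to $N$ guarantees identifiability, since it forces one $N_i$ to equal $N$ and the other to equal $1$.

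## 3 Limits of identification

So far we allowed filters of any width and assumed ergodicity. We now relax each assumption in turn, using the nucleotide encoding.

**Filter width.** For $m\geq1$, let $\mathcal M_m$ be the set of stationary Markov DNA sources of order $m$ with positive transition probabilities. Unrestricted filters identify them at width $m+1$. Palindromic filters need between about two and four times this width.

**Theorem 4.**

1. *At width $2m+1$, a continuum of sources in $\mathcal M_m$ are indistinguishable from independent uniform letters.*
2. *At width $2m+3$, each $\mu\in\mathcal M_m$ is indistinguishable from only finitely many sources in $\mathcal M_m$, and only from itself if $R\mu=\mu$.*
3. *At width $4m+3$, two sources $\mu,\nu\in\mathcal M_m$ are indistinguishable if and only if $\nu\in\{\mu,R\mu\}$.*

**Mixtures.** Pooling over several genomes, as in metagenomics, gives a mixture of ergodic sources. At best we can recover $\mu+R\mu$, that is, the components up to RC and their weights.

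**Theorem 5.** *Let $\mu$ and $\nu$ be indistinguishable finite mixtures of single-phase DNA sources. Then $\mu+R\mu=\nu+R\nu$ in each of the following cases:*

1. *each mixture has at most two components;*
2. *all components are weakly mixing.*

*The conclusion can fail for mixtures of four components.*

The second case covers any number of irreducible aperiodic Markov sources. The counterexample uses independent letters whose frequencies have period three, as in the simplest models of coding DNA.

## 4 Conclusion

Palindromic filters lose a great deal of information about each window, but we showed that they lose almost none about an ergodic source. We classified the exceptions for DNA and for real-valued periodic signals, and found that $k$-mer inputs remove all exceptions for DNA.

Our results concern exact pooled outputs with arbitrarily many channels. They give no bound on the sequence length needed in practice and make no claim about training. We leave open whether mixtures of three single-phase sources are identifiable, and whether width $2m+3$ already suffices in the last part of Theorem 4.

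## A Appendix

### A.1 Proof of Theorem 1

We begin by describing the fold far from its centre.

**Lemma 6.** *If $\lambda$ is invariant and ergodic under $T^2$, then, weakly,*
$$\frac1n\sum_{d=0}^{n-1}T^d\Phi T^d\lambda\longrightarrow Q(\lambda).\tag{4}$$
*If a source $\mu=\sum_iw_i\lambda_i$ is a finite mixture of such laws, then*
$$\frac1n\sum_{d=0}^{n-1}T^d\Phi\mu\longrightarrow\sum_iw_iQ(\lambda_i).\tag{5}$$

*Proof.* Since $T^dRT^d=R$, we have $T^d\Phi T^df=T^{2d}f+Rf$. For continuous functions $\psi,\psi'$, the mean ergodic theorem gives
$$\frac1n\sum_{d=0}^{n-1}\int\psi(T^{2d}f)\,\psi'(f)\,d\lambda\longrightarrow\int\psi\,d\lambda\int\psi'\,d\lambda.$$
The signals lie in a compact product space, so products $\psi\otimes\psi'$ span a dense space of continuous functions of two signals. The averaged law of $(T^{2d}f,f)$ thus converges to $\lambda\otimes\lambda$. Applying the continuous map $(f,f')\mapsto f+Rf'$ gives (4). Equation (5) follows by writing $\mu=T^d\mu=\sum_iw_iT^d\lambda_i$. □

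For a finitely supported kernel $\ell$, define
$$M_\lambda(\ell)=\int e^{\langle\ell,\Phi f\rangle}\,d\lambda(f).$$
This function is positive, and knowing it is equivalent to knowing $\Phi\lambda$. Since $\Phi(f+Rf')=\Phi f+\Phi f'$, we have
$$M_{Q(\lambda)}=M_\lambda^2.\tag{6}$$
Folding the limit (5) a second time therefore shows that
$$\Phi\mu\ \text{ determines both }\ \sum_iw_iM_{\lambda_i}\ \text{ and }\ \sum_iw_iM_{\lambda_i}^2.\tag{7}$$

Linear combinations of the functions $M_\lambda$ are analytic on every finite-dimensional space of kernels. If a product of two of them vanishes identically, then so does one factor. Otherwise, we could choose a kernel where each factor is nonzero, and restrict to the span of these two kernels to get a contradiction.

*Proof of Theorem 1.* Suppose $\Phi\mu=\Phi\nu$. By (7), the pairs $(M_{\mu_0},M_{\mu_1})$ and $(M_{\nu_0},M_{\nu_1})$ have the same sum and the same sum of squares. Hence
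$$(M_{\mu_0}-M_{\nu_0})(M_{\mu_0}-M_{\nu_1})=0.$$
After renumbering the phases of $\nu$, the first factor vanishes identically. The equality of the sums then gives $\Phi\mu_i=\Phi\nu_i$ for both $i$. Thus $\Phi T^d\mu_0=\Phi T^d\nu_0$ for every $d$, and (4) yields (2).

Conversely, suppose (2). From $RT=TRT^2$ and $T^2\mu_0=\mu_0$ we get $Q(\mu_1)=TQ(\mu_0)$, and likewise for $\nu$. So $Q(\mu_i)=Q(\nu_i)$ for both $i$. By (6) and positivity, $M_{\mu_i}=M_{\nu_i}$. Averaging over $i$ gives $\Phi\mu=\Phi\nu$. □

### A.2 Proof of Theorem 2

We prove two lemmas, in the generality also needed for Theorems 3 and 4. Let $W$ be a finite set of sites, each with a finite alphabet. A law $p$ on words $(z_s)_{s\in W}$ has the generating polynomial
$$P_p=\sum_zp(z)\prod_{s\in W}t_{s,z_s}.$$
The first lemma rests on the classical fact that the factors of a multilinear polynomial involve disjoint variables (see, e.g., [15]).

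**Lemma 7.** *Suppose $P_qP_{q'}=P_pP_{p'}$, and let $s\in W$. There are a set $U$ with $s\in U\subseteq W$ and a law $p''\in\{p,p'\}$ such that $q$ and $p''$ have the same marginal on $U$, and both make the letters in $U$ independent of those in $W\setminus U$.*

*Proof.* Consider a factorization $P=FG$ of a generating polynomial in $\mathbb R[t]$. Since $P$ is homogeneous of degree one in the variables of each site, $F$ and $G$ are homogeneous in these variables, with degrees summing to one. So $F$ involves a set of sites $U$, and $G$ involves its complement. Rescale them so that both equal $1$ when all variables equal $1$. Setting the variables of one factor to $1$ shows that the other is the generating polynomial of the corresponding marginal. The identity $P=FG$ then expresses independence.

Now take for $F$ the irreducible factor of $P_q$ that involves $s$. By unique factorization, it divides $P_p$ or $P_{p'}$. Apply the previous paragraph to this polynomial and to $P_q$. □

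A *symbolic signal* consists of finitely many *tracks*. Each track is a one-hot sequence over a finite alphabet with an involution, and $\rho(-1)$ applies these involutions. A *site* is a pair (track, position). A $T^2$-invariant set of sites is also preserved by $R$, since $x$ and $-x$ have the same parity.

**Lemma 8.** *Let $\lambda,\lambda'$ be $T^2$-invariant laws on symbolic signals. Then $Q(\lambda)=Q(\lambda')$ if and only if there is a $T^2$-invariant set of sites $S$ such that*
$$\lambda=\alpha\otimes\beta,\qquad\lambda'=\alpha\otimes R\beta,$$
*where $\beta$ is a law on $S$ and $\alpha$ is a law on its complement. Either set may be empty.*

*Proof.* Sufficiency follows from $Q(\alpha\otimes\beta)=Q(\alpha)\otimes Q(\beta)$ and $Q(R\beta)=Q(\beta)$.

Suppose $Q(\lambda)=Q(\lambda')$. The generating function of a sum of independent count vectors is the product of their generating functions. On every finite set of sites $W$, we therefore have
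$$P_{\lambda'}P_{R\lambda'}=P_\lambda P_{R\lambda}.\tag{8}$$

By a *cumulant* we mean a joint cumulant of finitely many one-hot coordinates, with repetitions allowed. Cumulants determine the law. Two sets of sites are independent exactly when all cumulants that mix them vanish. We say that two laws *agree at a site* if all their cumulants involving that site are equal. We call two sites *linked* if they occur together in a nonzero cumulant of $\lambda'$.

Let $s_0,\dots,s_n$, with $n\geq0$, be a chain of successively linked sites. We claim that $\lambda'$ agrees with $R\lambda$ at $s_0$, or with $\lambda$ at $s_n$.

If not, choose a cumulant witnessing each of the two disagreements, and one witnessing each link. Let $W$ contain all their sites. Apply Lemma 7 to (8) at $s_0$, with $q=\lambda'$, to obtain $U$ and $p''\in\{\lambda,R\lambda\}$. No nonzero cumulant of $\lambda'$ on $W$ mixes $U$ with $W\setminus U$, so the whole chain lies in $U$. Any cumulant on $W$ that involves a site of $U$ is the same for $\lambda'$ and $p''$: either it lies within $U$, or it vanishes for both. This contradicts one of the two disagreements and proves the claim.

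Let $S$ be the set of sites joined by a chain, possibly with $n=0$, to a site where $\lambda'$ disagrees with $\lambda$. It is $T^2$-invariant. By definition, $\lambda'$ agrees with $\lambda$ at every site outside $S$. By the claim, it agrees with $R\lambda$ at every site of $S$.

No link leaves $S$, so the cumulants of $\lambda'$ that mix $S$ with its complement vanish. The same cumulants of $\lambda$ vanish too, because they involve a site outside $S$. Both laws are thus products over $S$ and its complement, and the agreements identify their factors. □

*Proof of Theorem 2.* With the nucleotide encoding there is one track, so $S$ is empty, everything, the odd positions or the even positions. Theorem 1 and Lemma 8 give exactly the listed cases. A $T$-invariant product law $\alpha\otimes\beta$ is determined by either factor, which proves the statement on single-phase sources.

With the $k$-mer encoding, the same two results show that the $k$-mers at even positions have the same law under $\nu_0$ as under $\mu_0$ or $R\mu_0$. For $k\geq2$, these $k$-mers cover the whole sequence. Hence $\nu_0\in\{\mu_0,R\mu_0\}$ and $\nu\in\{\mu,R\mu\}$. The converse follows from $\Phi R=\Phi$. □

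### A.3 Proof of Theorem 3

*Proof.* Suppose first that (3) holds. We may take $u=0$. For every $c$ we have $\Phi T^ch=0$, so
$$\Phi T^cg=\Phi T^cf_1+\Phi T^{-c}f_2.$$
Since $\gcd(N_1,N_2)$ divides $2c$, there is a unique $c'$ modulo $\mathrm{lcm}(N_1,N_2)$ with $c'\equiv c \pmod{N_1}$ and $c'\equiv-c\pmod{N_2}$. The map $c\mapsto c'$ is an involution, and $\Phi T^cg=\Phi T^{c'}f$. The two folds thus have the same law.

For the converse, we turn each Fourier mode into a symbolic track. By [10, Theorem 1], we may assume that $\rho(-1)$ is diagonal with entries $\pm1$. Let $\omega=e^{2\pi i/N}$, and write channel $l$ of $f$ as
$$f^{(l)}(x)=f_\circ^{(l)}(x)+\sum_{0<j<N/2}\mathrm{Re}\big(\epsilon_l\,v_{lj}\,\omega^{jx}\big).\tag{9}$$
Here $f_\circ$ is 2-periodic, $\epsilon_l=1$ for a $+1$ channel, and $\epsilon_l=i$ for a $-1$ channel. With this convention, $R$ replaces each $v_{lj}$ by its complex conjugate. Let $f_+$ denote the $+1$ channels of $f_\circ$.

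The term $(l,j)$ contributes to $\Phi T^cf(x)$ the quantity
$$2\,\mathrm{Re}(v_{lj}\omega^{jc})\cos(2\pi jx/N)\qquad\text{or}\qquad-2\,\mathrm{Re}(v_{lj}\omega^{jc})\sin(2\pi jx/N),$$
according to the type of the channel. The term $f_\circ$ contributes $2T^cf_+$. A fixed linear map therefore recovers $T^cf_+$ and all the numbers $\mathrm{Re}(v_{lj}\omega^{jc})$ from $\Phi T^cf$. The mean square of $\mathrm{Re}(v_{lj}\omega^{jc})$ over $c$ is $|v_{lj}|^2/2$. So if $f$ and $g$ are indistinguishable, their coefficients have the same moduli.

Define a symbolic signal $\tilde f$ with the following tracks:

- the sequence $f_+$, with the trivial involution;
- for each $v_{lj}\neq0$, the sequence $x\mapsto v_{lj}\omega^{jx}$, with complex conjugation as involution.

Define $\tilde g$ in the same way, using common finite alphabets closed under the involutions.

On track $(l,j)$, the fold of $T^c\tilde f$ at $x$ is the unordered pair $\{z\omega^{jx},\bar z\omega^{jx}\}$, where $z=v_{lj}\omega^{jc}$. This pair is determined by $\mathrm{Re}\,z$ and the common modulus $|v_{lj}|$. On the first track, the fold consists of $f_+(c+x)$ twice. Hence one and the same map sends $\Phi T^cf$ to $\Phi T^c\tilde f$ and $\Phi T^cg$ to $\Phi T^c\tilde g$. It follows that $\tilde f$ and $\tilde g$ are indistinguishable.

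Let $\lambda$ be the uniform law on the even translates of $\tilde f$. By Theorem 1 and Lemma 8, there is a set $S$ such that $\lambda=\alpha\otimes\beta$, and $\alpha\otimes R\beta$ is a phase of the source of $\tilde g$. The even and odd halves of a track $(l,j)$ determine each other. They are not deterministic under $\lambda$, because $\omega^{2j}\neq1$. They are therefore dependent, so the track lies entirely inside or entirely outside $S$. The first track is fixed by $R$.

Let $f_2$ be the sum of the terms of (9) whose tracks lie in $S$, and let $f_1=f-f_2$. Applying $R$ to these tracks of $\tilde f$ gives an atom of $\alpha\otimes R\beta$, that is, a translate $T^{-u}\tilde g$. Thus $h=T^{-u}g-f_1-Rf_2$ is 2-periodic and supported on the $-1$ channels.

Let $n_1$ and $n_2$ be the numbers of atoms of $\alpha$ and $\beta$. The law $\lambda$ has $\mathrm{lcm}(n_1,n_2)$ atoms because it is carried by one $T^2$-orbit, and $n_1n_2$ atoms because it is a product. So $n_1$ and $n_2$ are coprime. Each $f_i$ has period $N_i=\gcd(N,2n_i)$, which proves (3).

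Finally, let $\rho$ be trivial, so that $h=0$. If $N$ is a prime power or twice a prime power, any two divisors of $N$ that are at least $3$ have a greatest common divisor of at least $3$. One $f_i$ is then 2-periodic, hence fixed by $R$, and $f_1+Rf_2\in\{f,Rf\}$.

Otherwise, $N$ has coprime divisors $N_1,N_2\geq3$. Take $f_i(x)=\cos(2\pi x/N_i+1)$ in one channel. Since $\pi$ is irrational, $Rf_i$ is not a translate of $f_i$. Comparing the two frequencies separately shows that $f_1+Rf_2$ is a translate of neither $f_1+f_2$ nor its reversal. □

### A.4 Proof of Theorem 4

*Proof. Part 1.* Let $\chi(\mathtt A)=\chi(\mathtt G)=1$ and $\chi(\mathtt T)=\chi(\mathtt C)=-1$. For a word $z=z_0\cdots z_m$, set
$$\delta(z)=\begin{cases}\prod_{i=0}^m\chi(z_i)&\text{if }z_0\in\{\mathtt C,\mathtt G\}\text{ and }z_1,\dots,z_m\in\{\mathtt A,\mathtt T\},\\0&\text{otherwise.}\end{cases}$$
The function $\delta$ sums to zero over the last letter, and also over the first. For $|\varepsilon|<1$, the numbers $(1+\varepsilon\delta(z))/4$ are therefore positive transition probabilities, and the uniform law on $m$-mers is stationary for them. Different values of $\varepsilon$ give different sources.

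A word $z_{-m}\cdots z_m$ has probability
$$4^{-2m-1}\prod_{i=-m}^{0}\big(1+\varepsilon\delta(z_i\cdots z_{i+m})\big)=4^{-2m-1}\Big(1+\varepsilon\sum_{i=-m}^0\delta(z_i\cdots z_{i+m})\Big).$$
The equality holds because at most one term $\delta$ is nonzero: nonzero terms at $i<i'$ would put $z_{i'}$ in both $\{\mathtt A,\mathtt T\}$ and $\{\mathtt C,\mathtt G\}$. Complementing the central letter $z_0$ preserves the fold and changes the sign of every term of the sum. The law of the fold on $[-m,m]$ thus does not depend on $\varepsilon$.

*Parts 2 and 3.* If $\mu\in\mathcal M_m$, then $R\mu\in\mathcal M_m$. For an $m$-mer $w$, let $E_w$ be the event that both $f$ and $Rf$ read $w$ on positions $1,\dots,m$. It has positive probability. It is determined by the fold, since it says that $\Phi f(x)=2w_x$ for $1\leq x\leq m$.

Condition on $E_w$. By the Markov property, the continuations of $f$ and $Rf$ beyond position $m$ are independent, and follow the chains $\mu$ and $R\mu$ started from $w$. Let $P_{\mu,w}$ be the generating polynomial of the next $n$ letters under $\mu$. If $\mu$ and $\nu$ are indistinguishable at width $2(m+n)+1$, we obtain
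$$P_{\nu,w}P_{R\nu,w}=P_{\mu,w}P_{R\mu,w}.\tag{10}$$

For $n=1$, these polynomials are linear forms whose coefficients sum to one. So, for each $w$, the transition probabilities of $\nu$ from $w$ are those of $\mu$ or those of $R\mu$. This proves Part 2.

For $n=m+1$, fix any $w$ and apply Lemma 7 to (10) at the last site. The conditional law of the last letter, given the preceding $m$ letters, is then the same for $\nu$ as for one fixed source among $\mu$ and $R\mu$. All values of these $m$ letters have positive probability, so the two sources have the same transition probabilities and are equal. This proves Part 3. □

### A.5 Proof of Theorem 5

*Proof. Two components.* Write $\mu=p\mu'+(1-p)\mu''$ and $\nu=q\nu'+(1-q)\nu''$ with $0<p,q<1$, repeating a component if necessary. Put $\Delta=M_{\mu'}-M_{\mu''}$ and $\Gamma=M_{\nu'}-M_{\nu''}$. By (7), we have $M_\mu=M_\nu$ and
$$p(1-p)\Delta^2=q(1-q)\Gamma^2.$$
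If $\Delta=0$, all four components are indistinguishable, and Theorem 2 applies.

Otherwise, factoring the difference of squares shows that $\Gamma$ is a nonzero constant multiple of $\Delta$. Together with $M_\mu=M_\nu$, this gives, for each $\lambda\in\{\nu',\nu''\}$, a real number $\theta$ such that
$$M_\lambda=\theta M_{\mu'}+(1-\theta)M_{\mu''}.$$
The same linear relation then holds between the laws of the folds, and by (5) between $Q(\lambda)$, $Q(\mu')$ and $Q(\mu'')$. By (6),
$$M_\lambda^2=\theta M_{\mu'}^2+(1-\theta)M_{\mu''}^2.$$
Comparing the last two equations gives $\theta(1-\theta)\Delta^2=0$, so $\theta\in\{0,1\}$. Since $\Gamma\neq0$, both values occur. By Theorem 2 the components agree up to RC, and $M_\mu=M_\nu$ forces their weights to agree.

*Weakly mixing components.* We use the following case of the weakly mixing multiple ergodic theorem [5]. If $\lambda$ is weakly mixing and $\psi,\psi'$ are bounded, then
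$$\frac1n\sum_{d=0}^{n-1}\psi(T^df)\,\psi'(T^{-d}f)\longrightarrow\int\psi\,d\lambda\int\psi'\,d\lambda\quad\text{in }L^2(\lambda).$$
We have $T^d\Phi f=T^df+RT^{-d}f$. By density of products, every continuous $\varphi$ therefore satisfies
$$\frac1n\sum_{d=0}^{n-1}\varphi(T^d\Phi f)\longrightarrow\int\varphi\,dQ(\lambda)\quad\text{in }L^2(\lambda).$$
The components of $\mu$ and $\nu$ give finitely many distinct laws $Q(\lambda)$. Choose $\varphi$ with distinct integrals against them, which only requires avoiding finitely many hyperplanes. The average on the left is a function of the fold, so it has the same limiting law under $\mu$ and $\nu$. Each value of $Q$ thus has the same total weight in both mixtures. By Theorems 1 and 2, components with the same $Q$ agree up to RC.

*Four components.* Choose three laws $p_0^+,p_1^+,p_2^+$ on the nucleotides, with complements $p_0^-,p_1^-,p_2^-$, such that all six are distinct. For $\epsilon\in\{+,-\}^3$, let $\lambda_\epsilon$ have independent letters, with law $p_i^{\epsilon_i}$ at the positions congruent to $i$ modulo $3$. Let $\mu_\epsilon$ be the average of its three translates. These translates are ergodic under $T^6$ and cyclically permuted by $T^2$, so $\mu_\epsilon$ is single-phase.

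The law $\Phi T^c\lambda_\epsilon$, for $c\in\{0,1,2\}$, does not depend on $\epsilon_c$. Indeed, the fold sees the central letter only up to complement. At every other position of the same residue class, it adds independent samples of $p_c^+$ and $p_c^-$.

The uniform mixture of the four $\mu_\epsilon$ with an even number of minus signs is therefore indistinguishable from the uniform mixture of the other four. The eight sources are distinct. None is the RC of another, because $R$ reverses the cyclic order of the three pairs $\{p_i^+,p_i^-\}$. By uniqueness of the ergodic decomposition, the two mixtures have different RC-symmetrizations. □
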